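# On Banded Error Covariances in Bayesian Functional Clustering: The Critical Bandwidth and a Tridiagonal Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banding the error covariance speeds up Bayesian functional clustering, and a bandwidth logarithmic in the number $m$ of grid points has been recommended. We determine the bandwidth that is needed when finitely many curves are observed on a fixed interval. Let the errors and the cluster means be Matérn processes of smoothness $\nu$ and $\nu_\theta$. For $\nu\le\nu_\theta<\nu+1/4$, some working covariance with bandwidth $r\ge1$ and variances $O(v)$, $v\ge 1$, makes the posterior concentrate on the true partition if and only if $rv/m^{4(\nu_\theta-\nu)}\to\infty$. Necessity holds over all positive definite banded matrices. With bounded variances, a logarithmic bandwidth puts every curve in its own cluster whenever $\nu<\nu_\theta<\nu+1/2$. In contrast, an explicit tridiagonal matrix with inflated variances recovers the partition for every $\nu_\theta<\nu+1/4$, while no diagonal matrix ever does.

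## 1 Introduction

Bayesian mixture models often report too many clusters. This is well understood for growing sample size (Miller and Harrison, 2014; Cai et al., 2021). Densely observed curves call for another limit, in which the sample size is fixed and the dimension grows. In that limit, Chandra et al. (2023) gave conditions under which the posterior degenerates to one cluster or to singletons, whatever the partition prior.

For functional data, Iwashige et al. (2025) traced over-clustering to the assumption of independent errors. They compared Gibbs updates under the true and the working error covariance, and showed that these agree when the two matrices are very close in operator norm. To save computation, they proposed truncating the covariance to a band of width about $\log m$. Dependent errors have since been built into variational clustering methods (Lee et al., 2026; Xian, 2026). The banding proposal raises a question that, to our knowledge, has not been studied: *if the entries inside the band may be chosen freely, how narrow can the band be before the posterior loses the true partition?*

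The closest results concern covariance tapering. On a fixed domain, tapering can preserve optimal prediction (Furrer et al., 2006) and likelihood estimation (Kaufman et al., 2008), even with a shrinking taper range (Wang and Loh, 2011). Stein (2013) compared tapering with independent blocks, and Kassi et al. (2026) studied posterior contraction under banded approximations of Gaussian processes. These works analyze particular approximation schemes and do not treat partitions.

We answer the question in two steps. First, we prove a lower bound on the product of bandwidth and variance that holds for every banded matrix. It rests on an inequality showing that no working covariance can create more expected evidence for merging curves than a constant multiple of an explicit quantity determined by the true model. Second, we construct matrices that attain the bound. Both steps concern the posterior distribution of the whole partition, and the successful matrices need not be close to the true covariance in operator norm.

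Section 2 sets up the model. Section 3 gives the negative results, Section 4 the constructions, and Section 5 the remaining questions. Proofs are collected in the Supplementary Materials.

## 2 Bayesian Functional Clustering with Banded Errors

We observe $n$ curves at $x_j=j/m$, $j=1,\dots,m$. The observation vectors satisfy
$$
y_i=\theta_{z_i}+\epsilon_i,\qquad \theta_1,\theta_2,\ldots\sim N(0,C_\theta),\qquad \epsilon_i\sim N(0,C_y), \tag{1}
$$
with all means and errors independent. The labels $z_i$ define a fixed partition $\pi^*$ of $\{1,\dots,n\}$. Convergence in probability refers to (1) as $m\to\infty$.

The statistician puts a prior on the partition and replaces $C_y$ by a positive definite working covariance $C_{y'}$. Except in Section 3.2, $C_{y'}$ is non-random, and it may depend on $m$ and on the true kernels. We write $\mathrm{pr}^*(\pi\mid y)$ for the posterior under this assumed model, and $\mathrm{pr}^{\rm true}(\pi\mid y)$ for the posterior when $C_{y'}=C_y$. The number of clusters is denoted by $K_{n,m}$.

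The assumed model *recovers the partition* if $\mathrm{pr}^*(\pi^*\mid y)\to1$ in probability. It *agrees with the true model* if the total variation distance between the two posteriors tends to zero in probability.

For $0\le r<m$ and $v\ge1$, let $\mathcal B(r,v)$ be the set of positive definite $m\times m$ matrices whose $(j,l)$ entry vanishes for $|j-l|>r$ and whose diagonal entries are at most $v$. Both $r$ and $v$ may depend on $m$. No stationarity is required.

## 3 Consequences of Banding

### 3.1 Arbitrary banded covariances

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

**Assumption 1 (Matérn kernels).** The matrices $C_y$ and $C_\theta$ come from Matérn kernels with smoothness $\nu,\nu_\theta\in(0,\infty)$. The kernels do not depend on $m$.

**Assumption 2 (Fixed sample).** The sample size $n$ is fixed, and some cluster of $\pi^*$ has at least two members. The partition prior does not depend on $m$ and gives positive mass to every partition.

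Assumption 2 covers the Dirichlet and Pitman–Yor processes. Define
$$
\Delta=2(\nu_\theta-\nu),\qquad S_y=C_y^{-1/2}C_\theta C_y^{-1/2},\qquad D_m=\log\det(I+S_y^2).
$$
The quantity $D_m$ measures the evidence about the partition once the means are integrated out. It differs from $\log\det(I+S_y)$, which governs the Gibbs update given the means in Iwashige et al. (2025).

**Proposition 1.** *Under Assumptions 1 and 2, the eigenvalues of $S_y$ can be listed so that the $j$th is $\asymp j^{-\Delta}$, uniformly in $j\le m$. Hence*
$$
D_m\asymp\begin{cases}m\log m,&\Delta<0,\\ m^{1-2\Delta},&0\le\Delta<1/2,\\ \log m,&\Delta=1/2,\\ 1,&\Delta>1/2.\end{cases}
$$
*The true model recovers the partition if $\nu_\theta\le\nu+1/4$. Otherwise all its log posterior odds are $O_p(1)$.*

Proposition 1 serves as a benchmark. The gap $1/4$ is the classical boundary between singular and equivalent Gaussian measures, found for fractional Brownian motions by Cheridito (2001) and van Zanten (2007). Our first theorem states what a banded model needs in order to match this benchmark.

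**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $C_{y'}\in\mathcal B(r,v)$.*

*(a) If the assumed model recovers the partition, then $\nu_\theta\le\nu+1/4$, $r\ge1$ for all large $m$, and*
$$
\frac{r\,v\,D_m}{m}\to\infty. \tag{2}
$$

*(b) If $\nu_\theta>\nu+1/4$ and the assumed model agrees with the true model, then $(r+1)v\gtrsim m$.*

Condition (2) has a simple interpretation. The grid average of an error curve has true variance of order one, but its assumed variance is at most $(2r+1)v/m$. A chance difference in level between two curves therefore counts as evidence of order at least $m/(rv)$ for separating them. The evidence for joining them is at most of order $D_m$, however the band is filled.

The next result identifies how the posterior fails.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\nu_\theta>\nu$ and $C_{y'}\in\mathcal B(r,v)$. If*
$$
(r+1)\,v\,(D_m+m^{\Delta})=o(m),
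$$
*then $\mathrm{pr}^*(K_{n,m}=n\mid y)\to1$ in probability.*

When $\nu<\nu_\theta\le\nu+1/6$ we have $m^\Delta\lesssim D_m$, so the condition is just $(r+1)vD_m/m\to0$. For all $\nu<\nu_\theta<\nu+1/2$, it is met by every matrix with bounded variances and polylogarithmic bandwidth.

### 3.2 The truncated covariance with learned hyperparameters

Proposition 2 of Iwashige et al. (2025) asserts that truncating a Matérn covariance to a nearly logarithmic band causes a negligible operator-norm error. Its proof measures distance in grid steps, which corresponds to a growing domain. On a fixed domain the assertion does not hold. All entries of $C_y$ are bounded below by a positive constant, so the vector of ones shows that the error is $\gtrsim m$ whenever $r\le m/2$.

Their method also shifts the diagonal and learns the hyperparameters. Shifting a truncated correlation matrix to have smallest eigenvalue $\varepsilon$ gives a matrix $R_0$ with $\varepsilon I\preceq R_0\preceq(\varepsilon+4r+2)I$. The following result covers this method for fixed $\varepsilon$, bandwidth $r=m^{o(1)}$ and an unbanded covariance for the means.

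**Proposition 2.** *Let the data be the grid values of $n$ distinct Hölder continuous functions on $[0,1]$, with the partition prior as in Assumption 2. Let $C_{y'}=\tau^2R_0$, and take the following independent priors:*

- *a fixed inverse-gamma prior for $\tau^2$;*
- *any prior for $R_0$ supported on $\{\varepsilon I\preceq R_0\preceq\Lambda_mI\}$, where $\varepsilon>0$ is fixed and $\log\Lambda_m=o(\log m)$;*
- *a fixed prior for the kernel of the means that gives positive probability to Matérn kernels of finite smoothness.*

*Then the posterior probability of $K_{n,m}=n$ tends to one.*

This does not contradict their experiments. Those stop at $m=64$, where the band still covers a fifth of the domain.

## 4 Remedy: Wider Blocks or Larger Variances

Condition (2) suggests that variance can substitute for bandwidth. Fix $k=\lceil\max(\nu,\nu_\theta)\rceil+1$.

*Tridiagonal covariance.* Let $d=(d_0,\dots,d_k)$ be the unit vector with $d_i\propto(-1)^i\binom ki$. Define the symmetric tridiagonal matrix $J_0$ by
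$$
u^\top J_0u=\sum_{i=0}^{k-1}\left(\frac{u_i}{d_i}-\frac{u_{i+1}}{d_{i+1}}\right)^2 .
$$
Its null space is spanned by $d$. For $k=2$ it is proportional to the matrix with rows $(2,1,0)$, $(1,1,1)$ and $(0,1,2)$. Let $\delta$ be the true variance of the contrast $d$ applied to $k+1$ consecutive errors.

Given an integer $b>k$, let $C_{\rm tri}$ be block diagonal, with the block $\delta I+vJ_0$ on each window $\{lb+1,\dots,lb+k+1\}$, $0\le l<\lfloor m/b\rfloor$, and the entry $v$ at all other diagonal positions. This model gives the correct variance to widely spaced $k$th differences and a variance of order $v$ to everything orthogonal to them. The use of higher-order differences is borrowed from quadratic variation estimators (Istas and Lang, 1997).

*Block covariance.* Put $b=\lfloor r/2\rfloor$, and cut the grid into consecutive blocks with lengths in $[b,2b)$. Let $C_{\rm block}$ be block diagonal. On each block it equals the corresponding submatrix of $C_y$ plus $(v-1)bH$, where $H$ is the orthogonal projection onto polynomials of degree less than $k$ on that block. For $v=1$ this is the usual independent-blocks approximation (Stein, 2013).

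The two matrices have bandwidths at most $1$ and $r$, respectively. Both have diagonal entries $O(v)$, because the diagonal of $H$ is $O(1/b)$.

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $b_0$ and $r_0$, depending only on $n$ and the kernels, such that the following hold.*

*(a) If $\nu_\theta<\nu+1/4$ and $vD_m/m\to\infty$, then $C_{\rm tri}$ with $b=b_0$ recovers the partition.*

*(b) If $\nu\le\nu_\theta<\nu+1/4$, $r\ge r_0$ and (2) holds, then $C_{\rm block}$ recovers the partition. The same is true for $\nu_\theta=\nu+1/4$ if $v$ is bounded.*

We may use (a) when $\nu_\theta<\nu$ or $r<r_0$, and (b) otherwise. Together with Theorem 1, this gives the exact threshold.

**Corollary 1.** *Under Assumptions 1 and 2, let $r\ge1$. Suppose that $\nu_\theta<\nu+1/4$, or that $\nu_\theta=\nu+1/4$ and $v$ is bounded. Some sequence of working covariances with bandwidth at most $r$ and variances $O(v)$ recovers the partition if and only if $rvD_m/m\to\infty$.*

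For bounded variances, the answer is as follows.

| Smoothness of the means | Recovery is possible if and only if |
|---|---|
| $\nu_\theta<\nu$ | $r\ge1$ for all large $m$ |
| $\nu_\theta=\nu$ | $r\to\infty$ |
| $\nu<\nu_\theta<\nu+1/4$ | $r/m^{4(\nu_\theta-\nu)}\to\infty$ |
| $\nu_\theta=\nu+1/4$ | $r\log m/m\to\infty$ |

For $\nu_\theta>\nu+1/4$ recovery is impossible, and agreement with the true model requires $r\asymp m$. Once variances may grow, bandwidth one suffices throughout $\nu_\theta<\nu+1/4$. By Theorem 1(a), no choice of variances rescues an independent-error model.

## 5 Discussion

On a fixed domain, the bandwidth needed for clustering is set by the smoothness of the means relative to the errors. Closeness to the true covariance is not necessary, as the tridiagonal construction shows.

Our results are asymptotic with $n$ fixed, and we have not examined finite grids numerically. The constructions use the true error kernel, so adaptive versions remain to be studied. We also leave open the exact trade-off with unbounded variances when $\nu_\theta\ge\nu+1/4$. Finally, Algorithm 1 of Iwashige et al. (2025) bands the covariance of the means as well. This changes the prior, and our results do not cover that variant.

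---

# Supplementary Materials

## S1 Notation

Unless stated otherwise, constants depend only on $n$ and the kernels. Put $p=2\nu+1$ and $q=2\nu_\theta+1$, so that $\Delta=q-p$ and $2k\ge\max(p,q)+1$. Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $S_y$, and put $D(N)=\sum_{j\le N}\log(1+\gamma_j^2)$.

*Spectral densities.* Write $\hat u(\omega)=\sum_ju_je^{ij\omega}$ for $|\omega|\le\pi$. The error kernel has spectral density $f(\xi)\propto(\xi_0^2+\xi^2)^{-p/2}$ with $\xi_0>0$. Hence
$$
u^\top C_yu=\frac1{2\pi}\int|\hat u|^2F_y,\qquad F_y(\omega)=2\pi m\sum_{l\in\mathbb Z}f\{m(\omega+2\pi l)\}\asymp m(1+m|\omega|)^{-p}. \tag{S1}
$$
The analogous formula defines $F_\theta$, with $q$ in place of $p$. Both hold on any equispaced grid of spacing at most one, with $m$ replaced by the inverse spacing. Each summand in (S1) has logarithmic derivative at most $p/|\omega|$ in absolute value. Thus $G(\omega)=m^{p-1}|1-e^{i\omega}|^{2k}F_y(\omega)$ satisfies
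$$
G(\omega)\asymp|\omega|^{2k}(m^{-1}+|\omega|)^{-p},\qquad |(\log G)'(\omega)|\lesssim1/|\omega|. \tag{S2}
$$

*Working coordinates.* Give $\mathbb R^m$ the inner product $\langle u,w\rangle=u^\top C_{y'}w$. The operators $T=C_{y'}^{-1}C_y$ and $S=C_{y'}^{-1}C_\theta$ are self-adjoint for it. For a subspace $V$, the complement $V^\perp$, the compressions $T_V,S_V$ and their norms refer to this inner product.

Let $e_j$ be orthonormal eigenvectors of $S$, with eigenvalues $s_1\ge\dots\ge s_m$. Put
$$
t_{jl}=e_j^\top C_ye_l,\quad t_j=t_{jj},\quad a_j=\min(s_j,1),\quad D'_m=\sum_j\log(1+s_j^2).
$$
Then $a_j^2\le2\log(1+s_j^2)$. The matrix $\Gamma=(t_{jl}/\sqrt{s_js_l})$ represents $C_y$ in a $C_\theta$-orthonormal basis, so its eigenvalues are $1/\gamma_1,\dots,1/\gamma_m$. In particular, $t_j\ge s_j/\gamma_1$.

If $C_{y'}\in\mathcal B(r,v)$, its entries are at most $v$ in absolute value. The entries of $C_\theta$ are bounded below, so
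$$
s_1\ge\frac{\mathbf 1^\top C_\theta\mathbf 1}{\mathbf 1^\top C_{y'}\mathbf 1}\gtrsim\frac m{(r+1)v}. \tag{S3}
$$

*Likelihoods.* Let $A_\pi$ be the $n\times n$ matrix with entry one for pairs in the same cluster of $\pi$, including the diagonal, and zero otherwise. Put $\Omega_\pi(s)=I+sA_\pi$ and $Y_j=(e_j^\top y_i)_{i\le n}$. Under the assumed model with partition $\pi$, the $Y_j$ are independent $N(0,\Omega_\pi(s_j))$. Under (1),
$$
\mathrm{cov}(Y_j,Y_l)=t_{jl}I_n+1\{j=l\}\,s_jA_{\pi^*}. \tag{S4}
$$
Let $U$ be a set of $g\ge2$ curves, and let $Y_{U,j}$ be the corresponding subvector. Twice the log Bayes factor of the cluster $U$ against $g$ singletons is $X_U=\sum_jX_{U,j}$, where
$$
X_{U,j}=g\log(1+s_j)-\log(1+gs_j)+Y_{U,j}^\top\left\{\frac{s_j\mathbf 1\mathbf 1^\top}{1+gs_j}-\frac{s_jI}{1+s_j}\right\}Y_{U,j}. \tag{S5}
$$

## S2 Proofs

**Proof of Proposition 1.** Exchanging the kernels inverts the eigenvalues, so for the first claim we may assume $\Delta\ge0$.

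The subgrid of every $\lfloor m/j\rfloor$th point has at least $j$ points and spacing $\asymp1/j$. For $u$ supported on it, (S1) gives $u^\top C_\theta u\gtrsim j^{-\Delta}u^\top C_yu$. The Courant–Fischer theorem yields $\gamma_j\gtrsim j^{-\Delta}$.

For the upper bound, cut the grid into $\lceil m/b\rceil$ blocks of length at most $b$, where $b\le m$. Let $u$ annihilate polynomials of degree at most $k$ on each block. Then $\hat u=(1-e^{i\omega})^k\hat w$, where $w$ sums to zero on each block. Its partial sums $z$ satisfy $\hat w=(1-e^{i\omega})\hat z$ and $\|z\|_2\le b\|w\|_2$. Hence $\{|\omega|\le1/(2b)\}$ carries at most a quarter of $\int|\hat w|^2$.

Since $|1-e^{i\omega}|^{2k}F_\theta$ is comparable to an increasing function of $|\omega|$,
$$
u^\top C_\theta u\lesssim\int_{|\omega|>1/(2b)}|\hat u|^2F_\theta\lesssim(m/b)^{-\Delta}u^\top C_yu .
$$
These $u$ form a subspace of codimension at most $2(k+1)m/b$. For $j>2k+3$, the choice $b=\lceil2(k+1)m/(j-1)\rceil$ gives $\gamma_j\lesssim j^{-\Delta}$. For smaller $j$, use $F_\theta\lesssim F_y$. The orders of $D_m$ follow by summation.

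If $\Delta\le1/2$, Lemma S4 applies with $T=I$ and $V=\mathbb R^m$. If $\Delta>1/2$, twice the log Bayes factor of $\pi^*$ against $\pi$ has the law of $\sum\{(\mu-1)\xi^2-\log\mu\}$, with independent standard normal variables $\xi$. Here $\mu$ ranges over the eigenvalues of $\Omega_{\pi^*}(\gamma_j)\Omega_\pi(\gamma_j)^{-1}$, $j\le m$, and $|\log\mu|\le\log(1+n\gamma_j)$. The mean and variance are therefore $O(\sum\gamma_j^2)=O(1)$. ∎

**Proof of Theorem 1.** Let $U$ be a true cluster of size $g\ge2$. Transform its curves by an orthogonal $g\times g$ matrix whose first row is proportional to $\mathbf 1$. The second transformed curve $w$ is $N(0,C_y)$ and is independent of the others. It enters (S5) only through $-\sum_js_j(e_j^\top w)^2/(1+s_j)$. Diagonalizing this form gives
$$
X_U-EX_U=-\lambda'(\xi^2-1)+X',\qquad \lambda'\ge\lambda:=\frac{t_1s_1}{1+s_1},
$$
where $\xi$ is standard normal and $X'$ is an independent centered Gaussian quadratic form. By Lemmas S1(a) and S3, for every $x\ge0$,
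$$
\mathrm{pr}\{X_U\le C\min(D_m,D'_m)-x\lambda\}\ge\mathrm{pr}(\xi^2\ge1+x)/60. \tag{S6}
$$

(a) Compare $\pi^*$ with the partition that splits $U$ into singletons. Recovery implies $X_U\to\infty$ in probability. Taking $x=0$ in (S6) gives $\min(D_m,D'_m)\to\infty$, so $\Delta\le1/2$. If $\lambda\ge c\min(D_m,D'_m)$ along a subsequence, then $x=C/c$ gives a contradiction. Therefore
$$
\lambda=o\{\min(D_m,D'_m)\}. \tag{S7}
$$

Suppose that $C_{y'}=\mathrm{diag}(1/u_1,\dots,1/u_m)$ along a subsequence. All entries of $C_y$ and $C_\theta$ lie between two positive constants. The Rayleigh quotient at $u=(u_j)$ gives
$$
s_1\gtrsim\sum_j u_j\asymp\mathrm{tr}\,S\ge D'_m .
$$
Taking absolute values of the entries of $e_1$ cannot decrease its Rayleigh quotient, so we may take them nonnegative. Then $t_1\gtrsim s_1$. As $D'_m\to\infty$, we get $\lambda\gtrsim D'_m$, contradicting (S7). Thus $r\ge1$ eventually.

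If $\Delta<0$, (2) now holds because $D_m\asymp m\log m$. If $\Delta\ge0$, then $t_1\ge s_1/\gamma_1\gtrsim s_1$, so $s_1\lesssim1+\lambda=o(D_m)$. Together with (S3), this gives (2).

(b) By Proposition 1, the true posterior probability of each partition is bounded away from zero in probability. Agreement therefore implies $X_U=O_p(1)$. Since $D_m$ is bounded, (S6) with $x=1$ shows that $\lambda$ is bounded. Hence $s_1\lesssim1+\lambda\lesssim1$, and (S3) gives the claim. ∎

**Proof of Theorem 2.** It suffices to show that $X_U\to-\infty$ in probability for every set $U$ of $g\ge2$ curves. We have $t_j\gtrsim s_j$, and by (S3) both $s_1$ and $t_1$ are of larger order than $D_m+m^\Delta$. For a constant $L\ge1$, put
$$
J=\{j:s_j\le L\},\qquad Q=\sum_{j\in J}t_ja_j^2,\qquad Q'=\sum_{j\notin J}t_j .
$$
Eventually $Q'\ge t_1$.

First consider $j\in J$. By Lemma S3, $\sum_JX_{U,j}$ has mean at most $CD_m-cQ$. The covariance (S4) is at most $(1+n\gamma_1)(t_{jl})\otimes I_n$, and the matrix in (S5) has norm at most $gs_j$. By Lemma S1(c) and $2s_j^2s_l^2\le s_j^4+s_l^4$, the variance is at most a constant times
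$$
\sum_{j,l\in J}s_j^2s_l^2\Gamma_{jl}^2\le\sum_{j\in J}s_j^4(\Gamma^2)_{jj}\le\gamma_m^{-1}\sum_{j\in J}s_j^3t_j\lesssim L^3m^\Delta Q .
$$
Thus, for fixed $L$,
$$
\sum_JX_{U,j}\le CD_m-cQ+O_p\{(m^\Delta Q)^{1/2}\}\le O_p(D_m+m^\Delta).
$$

Next consider $j\notin J$, and fix distinct $i,i'\in U$. The matrix in (S5) equals $(1+s_j)^{-1}I-(I+s_j\mathbf 1\mathbf 1^\top)^{-1}$, and the second matrix dominates the projection onto $\mathbf 1^\perp$. Hence
$$
X_{U,j}\le g\log(1+s_j)+\frac{\|Y_{U,j}\|_2^2}{1+s_j}-\frac{\{e_j^\top(y_i-y_{i'})\}^2}2 .
$$
The first two terms have total mean at most $g\{\log(1+s_j)+1+t_j/L\}$. Given $\varepsilon>0$, this is at most $\varepsilon^2t_j/2$ when $L$ is large, because $t_j\gtrsim s_j>L$. By Markov's inequality, their sum over $j\notin J$ exceeds $\varepsilon Q'/2$ with probability at most $\varepsilon$.

The subtracted terms sum to a nonnegative quadratic form with mean at least $Q'$. By Lemma S1(b), it is below $\varepsilon Q'$ with probability at most $2\sqrt\varepsilon$.

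With probability at least $1-\varepsilon-2\sqrt\varepsilon$ we therefore have $X_U\le-\varepsilon t_1/2+O_p(D_m+m^\Delta)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of Proposition 2.** Here constants may depend on the curves and the fixed priors.

Suppose that $\pi$ joins $i$ and $i'$. Given the hyperparameters, the joint covariance of the data is at least $\tau^2\varepsilon I$, and $y_i-y_{i'}$ has covariance at most $2\tau^2\Lambda_mI$. Since $\|y_i-y_{i'}\|_2^2\gtrsim m$ for large $m$, the likelihood is at most
$$
(\tau^2\varepsilon)^{-nm/2}\exp\{-cm/(\tau^2\Lambda_m)\}\le(C\Lambda_m/\varepsilon)^{nm/2}=\exp\{o(m\log m)\}.
$$

For the partition into singletons, restrict the mean kernel to a compact set of Matérn parameters with positive prior mass. On that set, the reproducing kernel norm is $\lesssim$ the Sobolev norm of some integer order $l\ge1$.

Let $\beta\le1$ be a common Hölder exponent of the curves. Extend each curve to a compactly supported Hölder function and mollify it at scale $m^{-1/(2l)}$. The result has squared Sobolev norm $O(m)$ and squared uniform error $O(m^{-a})$, where $a=\beta/l$. Its vector of grid values $g_i$ thus satisfies $g_i^\top C_\theta^{-1}g_i\lesssim m$.

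Restrict also to $\tau^2\in[m^{-a},2m^{-a}]$, which has prior mass at least $e^{-Cm}$. Then
$$
y_i^\top(C_{y'}+C_\theta)^{-1}y_i\le(y_i-g_i)^\top C_{y'}^{-1}(y_i-g_i)+g_i^\top C_\theta^{-1}g_i\lesssim m .
$$
Under $N(0,C_{y'}+C_\theta)$, each coordinate has bounded variance, and successive differences have variance $O(m^{-c})$ for some $c>0$. The determinant is a product of conditional variances, so $\log\det(C_{y'}+C_\theta)\le-c'm\log m$. The marginal likelihood of the singletons is therefore at least $\exp(c''m\log m)$, which dominates that of every other partition. ∎

**Proof of Theorem 3.** We verify the conditions of Lemma S4.

(a) Let $V$ be spanned by the copies of $d$ in the $\lfloor m/b\rfloor$ windows. The matrix $C_{\rm tri}$ acts as $\delta I$ on $V$. Hence $V^\perp$ is the Euclidean complement, and $C_{\rm tri}\succeq cvI$ on it. Thus
$$
R\lesssim(\mathrm{tr}\,C_y+\mathrm{tr}\,C_\theta)/v\lesssim m/v=o(D_m).
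$$

Let $G_h$ be the Fourier coefficients of $G$. The matrix of $T_V$ is $(G_{(l-l')b}/G_0)$. By (S2) and $2k\ge p+1$, we have $G_0\asymp1$ and $|G'|\lesssim1$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\|T_V-I\|_{\rm op}\le\frac2{G_0}\sum_{l\ge1}|G_{lb}|\lesssim\|G'\|_{L^2}\Big\{\sum_{l\ge1}(lb)^{-2}\Big\}^{1/2}\lesssim\frac1b .
$$
Choose $b=b_0$ so that this norm is at most $\min(\eta,1/2)$. Then $c_0=2$ and $N=0$ are admissible. By Lemma S2(b), $4D'_m$ is at least the sum of the $\lfloor m/b_0\rfloor$ smallest terms of $D_m$. By Proposition 1, this sum is $\gtrsim D_m$ when $\Delta<1/2$.

(b) Let $B\le m/b$ be the number of blocks. Let $V$ consist of the vectors that annihilate polynomials of degree less than $k$ on each block. Then $V^\perp$ has an orthonormal basis of $kB$ vectors, each supported on a single block.

For such a vector $u$, put $z=u-Hu\in V$. Then $0=z^\top C_{\rm block}u=z^\top C_yu$, and hence
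$$
u^\top C_yu\le(Hu)^\top C_y(Hu)\lesssim b\,u^\top Hu .
$$
It follows that $u^\top C_{\rm block}u\gtrsim v\,u^\top C_yu$. Since $S\preceq\gamma_1T$ and $\gamma_1\lesssim1$, we obtain $R\lesssim m/(bv)=o(D_m)$.

By Lemma S5, $\|T_V\|_{\rm op}\le c_0$ and $\|T_V-I\|_F^2\lesssim(m/b)\log b$, with constants independent of $b$. Let $N_0$ be $kB$ plus the number of eigenvalues of $T_V$ below $1/2$. Then $N,N_0\lesssim(m/b)\log b$.

If $0\le\Delta<1/2$, Proposition 1 gives
$$
\{D(N)+D(N_0)\}/D_m\lesssim(b^{-1}\log b)^{1-2\Delta},
$$
which is as small as we wish when $r_0$ is large. If $\Delta=1/2$ and $v$ is bounded, (2) gives $m/b=o(\log m)$. Then $D(N)+D(N_0)\lesssim\log\log m=o(D_m)$.

In both cases Lemma S2(b) gives $D'_m\ge D_m/8$, and condition (iii) of Lemma S4 follows. ∎

## S3 Technical Lemmas

The first lemma collects standard facts about Gaussian quadratic forms.

**Lemma S1.** *Let $X=Y^\top MY$, with $Y\sim N(0,\Sigma)$ and $M$ symmetric.*

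*(a) $\mathrm{pr}(X\le EX)\ge1/60$.*

*(b) If $M\succeq0$ and $EX>0$, then $\mathrm{pr}(X\le\varepsilon EX)\le2\sqrt\varepsilon$.*

*(c) $\mathrm{var}\,X=2\Phi(M,\Sigma)^2$, where $\Phi(M,\Sigma)=\{\mathrm{tr}(M\Sigma M\Sigma)\}^{1/2}$. If $-M^+\preceq M\preceq M^+$, then $\Phi(M,\Sigma)\le\Phi(M^+,\Sigma)$. On positive semidefinite pairs, $\Phi$ is nondecreasing and subadditive in each argument.*

*Proof.* Write $X=\sum\lambda_i\xi_i^2$ and $Z=X-EX$. Then $EZ^4\le15(EZ^2)^2$, so Hölder's inequality gives $E|Z|\ge(EZ^2/15)^{1/2}$. Also $E|Z|/2=E\max(-Z,0)\le\{EZ^2\,\mathrm{pr}(Z\le0)\}^{1/2}$. This proves (a).

For (b), the probability is at most
$$
e\,E\exp\{-X/(\varepsilon EX)\}=e\prod_i\{1+2\lambda_i/(\varepsilon EX)\}^{-1/2}\le e(\varepsilon/2)^{1/2}.
$$

For (c), $\Phi$ is symmetric in its arguments and equals $\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. Moreover, $-B\preceq A\preceq B$ implies $\mathrm{tr}B^2-\mathrm{tr}A^2=\mathrm{tr}\{(B-A)(B+A)\}\ge0$. ∎

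**Lemma S2.** *(a) For every index set $J$, $\sum_{j\in J}\log(1+s_j^2/t_j^2)\le D(|J|)$.*

*(b) If $\langle u,Tu\rangle\ge\langle u,u\rangle/2$ on a subspace of codimension $N_0$, then $D'_m\ge\{D_m-D(N_0)\}/4$.*

*Proof.* (a) The function $\varphi(x)=\log(1+x^{-2})$ is convex on $(0,\infty)$, since $\varphi''(x)=2(1+3x^2)/\{x^2(1+x^2)^2\}$. We have $t_j/s_j=\Gamma_{jj}=\sum_iO_{ji}^2/\gamma_i$ for an orthogonal matrix $O$. By Jensen's inequality, the sum is at most $\sum_iw_i\log(1+\gamma_i^2)$, where $w_i=\sum_{j\in J}O_{ji}^2$. These weights lie in $[0,1]$ and add up to $|J|$.

(b) The Courant–Fischer theorem gives $s_j\ge\gamma_{j+N_0}/2$. Now use $\log(1+x/4)\ge\frac14\log(1+x)$. ∎

**Lemma S3.** *There are $c,C>0$, depending only on $n$, such that for every positive definite $C_{y'}$, every set $U$ of $g\ge2$ curves and every index set $J$,*
$$
EX_U\le CD'_m,\qquad E\sum_{j\in J}X_{U,j}\le CD_m-c\sum_{j\in J}t_ja_j^2 .
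$$

*Proof.* The off-diagonal entries of the matrix in (S5) are positive, so the mean is largest when $U$ lies within a true cluster. Computing that case from (S4) gives
$$
EX_{U,j}\le g\log(1+s_j)-\log(1+gs_j)+\frac{(1-t_j)\,g(g-1)s_j^2}{(1+s_j)(1+gs_j)}\le C_1\log(1+s_j^2)-c_1t_ja_j^2 .
$$
This proves the first bound.

Put $\zeta=c_1/(2C_1)$, and choose $L\ge1$ such that $1+2\log t\le\zeta t$ for $t\ge L$. For all $s,t>0$,
$$
\log(1+s^2)\le\zeta\,t\min(s,1)^2+L^2\log(1+s^2/t^2).
$$
Indeed, for $t\le L$ the last term suffices, by concavity of the logarithm. For $t>L$ and $s\le1$, use $\log(1+s^2)\le s^2$. For $t>L$ and $s>1$, use $\log(1+s^2)\le2\log t+\log(1+s^2/t^2)$.

Summing over $J$ and applying Lemma S2(a) proves the second bound. ∎

**Lemma S4.** *For a subspace $V$, let $\alpha_j$ be the projection of $e_j$ onto $V$, and put*
$$
\delta_j=\langle\alpha_j,(T-I)\alpha_j\rangle,\qquad R=\mathrm{tr}\,T_{V^\perp}+\mathrm{tr}\,S_{V^\perp}.
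$$
*There is $\eta>0$, depending only on $n$, with the following property. Let $N$ be the number of $j$ with $|\delta_j|>\eta$. Suppose that Assumptions 1 and 2 hold, $D_m\to\infty$, and for some constant $c_0\ge1$ and all large $m$:*

*(i) $\|T_V\|_{\rm op}\le c_0$ and $R=o(D_m)$;*

*(ii) $D'_m\gtrsim D_m$;*

*(iii) $c_0^3D(N)\le\eta D'_m$.*

*Then the assumed model recovers the partition.*

The $\delta_j$ are the diagonal entries of $(T_V-I)\oplus0$ in an orthonormal basis. Hence $N\le\|T_V-I\|_F^2/\eta^2$, and $N=0$ if $\|T_V-I\|_{\rm op}\le\eta$.

*Proof.* **Step 1: a lower bound for the Bayes factor.** Fix $\pi\ne\pi^*$. Write $\Omega_j=\Omega_{\pi^*}(s_j)$ and $P_j=\Omega_j^{1/2}\Omega_\pi(s_j)^{-1}\Omega_j^{1/2}$. Every eigenvalue $\mu$ of $P_j$ has $|\log\mu|\le\log(1+ns_j)$.

Some pair of curves is joined in exactly one of the two partitions. Their difference has variance $2$ under one of $\Omega_j,\Omega_\pi(s_j)$ and $2(1+s_j)$ under the other. So some eigenvalue has $|\log\mu|\ge\log(1+s_j)$.

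Put $\psi(\mu)=\min(\mu-1,2|\log\mu|)$ and
$$
M_j=\Omega_j^{-1/2}\psi(P_j)\Omega_j^{-1/2},\qquad M_j^+=\Omega_j^{-1/2}|\psi(P_j)|\Omega_j^{-1/2}.
$$
Since $\psi(\mu)\le\mu-1$, twice the log Bayes factor of $\pi^*$ against $\pi$ is at least
$$
Z=\sum_j\left(Y_j^\top M_jY_j-\log\det P_j\right).
$$

From $|\psi(\mu)|\le|\mu-1|\le\min(ns_j,\mu+1)$ we get $M_j^+\preceq\min(ns_j,2)I$. If $ns_j\le2$, then $\mu\le3$ and $\psi(\mu)=\mu-1$. In that case $M_j=\Omega_\pi(s_j)^{-1}-\Omega_j^{-1}$, whose trace is $O(s_j^2)$ because $\mathrm{tr}A_\pi=\mathrm{tr}A_{\pi^*}$. Thus $|\mathrm{tr}M_j|\lesssim a_j^2$ for all $j$.

Also $\psi(\mu)-\log\mu\gtrsim\min(|\log\mu|^2,|\log\mu|)$. By (S4), $Y_j$ has covariance $\Omega_j+(t_j-1)I$, so
$$
EZ\ge c_2D'_m-C_2\sum_ja_j^2|t_j-1|, \tag{S8}
$$
where $c_2,C_2>0$ depend only on $n$.

**Step 2: the mean.** Put $\beta_j=e_j-\alpha_j$ and $\rho_j=\langle\beta_j,T\beta_j\rangle$. Then
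$$
t_j-1=\delta_j-\langle\beta_j,\beta_j\rangle+\rho_j+2\langle\alpha_j,T\beta_j\rangle,\qquad 2|\langle\alpha_j,T\beta_j\rangle|\le\eta+c_0\rho_j/\eta .
$$
We have $\sum\rho_j=\mathrm{tr}\,T_{V^\perp}$ and $\sum a_j^2\langle\beta_j,\beta_j\rangle\le\sum s_j\langle\beta_j,\beta_j\rangle=\mathrm{tr}\,S_{V^\perp}$.

Consider the $N$ indices with $|\delta_j|>\eta$, and note that $|\delta_j|\le c_0$ always. If $\rho_j\ge1$, then $a_j^2\le\rho_j$. Otherwise $t_j\le2c_0+2\rho_j\le4c_0$, and so $a_j^2\le32c_0^2\log(1+s_j^2/t_j^2)$. Lemma S2(a) now gives
$$
\sum_ja_j^2|t_j-1|\le4\eta D'_m+32c_0^3D(N)+O(R)\le\{36\eta+o(1)\}D'_m .
$$
With $\eta=c_2/(72C_2)$, (S8) yields $EZ\ge\{c_2/2-o(1)\}D'_m$.

**Step 3: the variance.** The covariance (S4) is at most $(t_{jl})\otimes I_n+\bigoplus_j\Omega_j$. Moreover, $T\preceq2c_0I+2(0\oplus T_{V^\perp})$. Lemma S1(c) gives
$$
(\mathrm{var}\,Z)^{1/2}\lesssim c_0\Big(\sum_ja_j^2\Big)^{1/2}+R+\Big\{\sum_j\|\psi(P_j)\|_F^2\Big\}^{1/2}.
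$$
The last sum is $\lesssim\sum_j\log^2(1+s_j)\lesssim D'_m\{1+\log(1+s_1)\}$. Since $s_1\le\gamma_1(2c_0+2R)$, the eigenvalue bounds of Proposition 1 give $\log(1+s_1)=o(D_m)$. Thus $(\mathrm{var}\,Z)^{1/2}=o(D'_m)$.

By Chebyshev's inequality, $Z\to\infty$ in probability. There are finitely many partitions, so the proof is complete. ∎

The last lemma uses the Szegő theorems in the following form (Simon, 2005, Chapters 2 and 6). Let a positive Lipschitz function on the circle have a logarithm with Fourier coefficients $L_h$. Then:

- Every principal submatrix of order $N$ of its Toeplitz matrix has $\log\det\ge NL_0$. This holds because each successive conditional variance is at least the innovation variance $e^{L_0}$.
- For $N$ consecutive indices, $\log\det-NL_0$ is nondecreasing in $N$, with limit $\sum_{h\ge1}h|L_h|^2$.

**Lemma S5.** *For $C_{\rm block}$ with $b>k$, and $V$ as in the proof of Theorem 3(b),*
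$$
\|T_V\|_{\rm op}\lesssim1,\qquad\|T_V-I\|_F^2\lesssim(m/b)\log b,
$$
*uniformly in $b$ and $v$.*

*Proof.* The vectors $u\in V$ are those with $\hat u=(1-e^{i\omega})^k\hat w$, where $w$ is supported on the grid with the last $k$ points of each block removed. Let $W$ be the Toeplitz matrix of $G$ restricted to these indices. A subscript $0$ on a matrix denotes its block-diagonal part. By (S1), $T_V$ is orthogonally equivalent to $W_0^{-1/2}WW_0^{-1/2}$. Put $\sigma=2k-p$.

**Step 1: removing low frequencies.** If $w$ is supported on one block, then $|\hat w|^2\le2b\|w\|_2^2$. So $\{|\omega|\le1/b\}$ carries at most a fraction $2/\pi$ of $\int|\hat w|^2$. By (S2), $W_0\succeq cb^{-\sigma}I$.

Define $\tilde W$ in the same way as $W$, from
$$
\tilde G(\omega)=G\{\max(|\omega|,1/b)\}\asymp b^{-\sigma}(1+b|\omega|)^\sigma .
$$
Then $|G-\tilde G|\lesssim b^{-\sigma}1\{|\omega|\le1/b\}$. Hence $W-\tilde W$ and its block-diagonal part have operator norm $\lesssim b^{-\sigma}$. By Parseval's identity, their squared Frobenius norms are $\lesssim b^{-2\sigma}m/b$. In particular, $\tilde W_0\preceq CW_0$.

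Write $W-W_0=(\tilde W-\tilde W_0)+(W-\tilde W)-(W-\tilde W)_0$. The preceding bounds show that it suffices to prove the lemma for $\tilde T=\tilde W_0^{-1/2}\tilde W\tilde W_0^{-1/2}$.

**Step 2: the operator norm.** Let $K(\omega)\propto\{\sin(b\omega/2)/\sin(\omega/2)\}^{2k}$ be the Jackson kernel with integral one. It is a trigonometric polynomial of degree at most $kb$, and $K(\omega)\lesssim b(1+b|\omega|)^{-2k}$.

The weight $\chi(\omega)=(1+b|\omega|)^\sigma$ on the circle satisfies
$$
\chi(\omega)/\chi(t)\le\chi(\omega-t)\le\chi(\omega)\chi(t).
$$
Since $2k-\sigma=p>1$, we have $\int K\chi\lesssim1$, and Jensen's inequality gives $\int K/\chi\gtrsim1$. Thus $K*\tilde G\asymp\tilde G$.

The Toeplitz matrix of $K*\tilde G$ is positive definite with bandwidth at most $kb$, so it couples each block with at most $2k+3$ blocks. By the Cauchy–Schwarz inequality, it is at most $2k+3$ times its block-diagonal part. Therefore $\tilde W\preceq C\tilde W_0$.

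**Step 3: the Frobenius norm.** The eigenvalues $\mu$ of $\tilde T$ are bounded, and $\mathrm{tr}(\tilde T-I)=0$. With $L=\log\tilde G$, the Szegő theorems give
$$
\|\tilde T-I\|_F^2\lesssim\sum(\mu-1-\log\mu)=\log\det\tilde W_0-\log\det\tilde W\le\frac mb\sum_{h\ge1}h|L_h|^2 .
$$
By (S2), $\|L'\|_{L^2}^2\lesssim b$, so $\sum_{h>b}h|L_h|^2\lesssim1$.

For $1\le l\le b$, put $L^{(l)}(\omega)=L\{\max(|\omega|,1/l)\}$. Again by (S2),
$$
\|(L^{(l)})'\|_{L^2}^2\lesssim l,\qquad \|L-L^{(l)}\|_{L^2}^2\lesssim\int_0^{1/l}\log^2(l\omega)\,d\omega\lesssim1/l .
$$
Parseval's identity gives $\sum_{h\ge l}|L_h|^2\lesssim1/l$. Summing over $l\le b$ yields $\sum_{h\le b}h|L_h|^2\lesssim\log b$, which completes the proof. ∎
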